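# Exact Local Rates and Optimal Momentum for Randomized Coordinate Descent in Random Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized coordinate descent (RCD) on the factors is an inexpensive way to complete a low-rank matrix. Its existing local analysis follows the mean error and gives a rate that depends on the unknown solution. We determine the local behavior of individual runs on large matrices with Haar singular vectors, distinct singular values, Bernoulli sampling and super-polylogarithmic rank. Let α ∈ (0,1) be the ratio of degrees of freedom to observations. We first prove that the spectrum of the mean iteration, including its slowest eigenvalue, has an explicit limit, as Callahan, Vu and Raich conjectured. For square matrices, or at vanishing relative rank, we show that every fixed-coefficient momentum scheme follows a deterministic loss curve from an infinitesimal random start. At vanishing relative rank we then find the best scheme. None has an asymptotic rate better than exp(−(1−α)) per epoch, and a tuning-free method with the same order of cost as RCD attains this rate. In the same regime, the best tuning of epoch-level momentum has exponent of order (1−α)^{9/7} as α → 1, and the mean error predicts the rate of plain RCD exactly when 1/α ≤ (7+3√5)/2.**

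***Index Terms*—coordinate descent, matrix completion, momentum, random matrices, average-case optimality.**

## I. Introduction

A rank-$r$ matrix $M\in\mathbb R^{m\times n}$ has $d=(m+n-r)r$ degrees of freedom. Given its entries on a set $\Omega$ of size $s$, one can try to recover it by minimizing

$$\ell(A,B)=\|\mathcal P_\Omega(AB^\top-M)\|_F^2,\qquad A\in\mathbb R^{m\times r},\ B\in\mathbb R^{n\times r},\tag{1}$$

where $\mathcal P_\Omega$ zeroes the unobserved entries. RCD minimizes (1) over one random factor entry at a time. An epoch of $N=(m+n)r$ steps costs $O(sr)$.

Callahan, Vu and Raich [1], [2] expressed the local rate of the mean error through a matrix $Q$ that depends on $M$. In [1] they added a momentum step every $t$ epochs and optimized it for the mean. They conjectured that the spectrum of $Q$ has a limit that is independent of the solution and predicts the rate. They also observed that runs need not follow the mean. Their stated goal was to predict the work needed for a given accuracy, so that methods can be compared.

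Earlier results address parts of this goal. For hard thresholding, the limiting spectral distribution is known [3], but this does not control the smallest eigenvalue; see also the open problems in [4]. Accelerated coordinate methods have worst-case guarantees on convex problems [5], [6]. The difference between mean and mean-square convergence is studied in [7], [8]. Volterra equations describe stochastic gradient methods on orthogonally invariant least-squares problems [9], [10]. Average-case optimal methods are known when full gradients are used [11], [12]. Recent nonconvex completion theory [13] concerns Riemannian methods and the order of the sample size, and does not give exact coordinate rates.

**Contributions.** We work in the random model of Section II-C, at any fixed oversampling ratio $s/d>1$. Theorem 1 proves the spectral part of the conjecture. Theorem 2 gives the local loss curve of a run, for square matrices or vanishing relative rank. Theorem 3, our main result, identifies an optimal fixed-coefficient momentum scheme at vanishing relative rank. Theorem 4 evaluates the methods of [1], [2], and shows that the mean can predict the wrong rate and can hide divergence. Theorem 5 extends the guarantees for RCD and for the optimal scheme to the nonlinear iterations over all time. All convergence results are local.

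**Notation.** We write $\|\cdot\|$ for the Euclidean, Hilbert or operator norm, and $e_i$ for a coordinate vector. The symbols $\lesssim$ and $\asymp$ hide constants independent of the dimensions.

## II. Background

### A. Linearization of RCD

Let $x\in\mathbb R^N$ list the entries of $(A,B)$. Define $\gamma_i(x)$ so that $x-\gamma_i(x)e_i$ minimizes $\ell$ along coordinate $i$. As in [1], assume that $M=U\Sigma V^\top$ has distinct nonzero singular values, and let $x_*=(U\Sigma^{1/2},V\Sigma^{1/2})$. With $p$ the sampling probability, put

$$J(G_A,G_B)=G_AV^\top+UG_B^\top,\qquad H_0=p^{-1}J^\top\mathcal P_\Omega J.$$

Let $H$ be $H_0$ symmetrically rescaled to have unit diagonal. For a suitable diagonal rescaling $y$ of $x-x_*$, with steps measured in the same units,

$$\ell=y^\top Hy+O(\|y\|^3),\qquad \gamma_i=(Hy)_i+O(\|y\|^2).\tag{2}$$

The $d\times d$ matrix $NQ$ of [1, Eq. (6)] is a sum of outer products of vectors whose Gram matrix is $H$. The two therefore have the same nonzero eigenvalues.

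After each epoch, the algorithms of [1], [2] replace the factors by balanced singular factors of $AB^\top$. With signs aligned as in [1], this map is smooth near $x_*$, fixes $x_*$ and preserves $AB^\top$. To first order it changes $y$ only within $\ker H$, which does not affect the leading terms of (2).

### B. Momentum schemes

Let $i_0,i_1,\dots$ be independent uniform coordinates. A *scheme* is an iteration

$$x_l=x_0-\sum_{j<l}c_{lj}\,\gamma_{i_j}(x_j)\,e_{i_j}.\tag{3}$$

Its coefficients do not depend on the start or on the sampled coordinates. We require $c_{lj}=c(l/N,j/N)+o(1)$ uniformly over any bounded number of epochs. The *kernel* $c(u,v)$ must be uniformly continuous on each set where $\lfloor u\rfloor$ and $\lfloor v\rfloor$ are constant.

Plain RCD has $c=1$. Over-relaxation and the constant-parameter accelerated method of [5], [6] are also schemes. The method of [1] applies $t$ epochs of RCD to $x^{[k]}$ and adds $\beta(x^{[k]}-x^{[k-1]})$ to obtain $x^{[k+1]}$. Apart from refactorization, it is the scheme with

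$$c(u,v)=1+\beta+\dots+\beta^{\max(\lfloor u/t\rfloor-\lfloor v/t\rfloor-1,\,0)}.\tag{4}$$

### C. Random model

Let $U,V$ be independent and uniformly distributed among matrices with orthonormal columns. Each entry is observed independently with probability $p$. We let $m\asymp n\to\infty$, with $r$ growing faster than every power of $\log n$, and assume

$$p\to\rho_s\in[0,1),\qquad \frac d{pmn}\to\alpha\in(0,1),\qquad \frac r{m+n}\to\kappa .$$

These conditions force $\kappa<1/2$. We call the model *low-rank* if $r/n\to0$, in which case $\rho_s=\kappa=0$. We call it *homogeneous* if $r/m-r/n\to0$. All square models and all low-rank models are homogeneous.

## III. Proposed Algorithm and Main Results

**Algorithm 1: Tuning-free momentum for RCD**

> **Input:** $\mathcal P_\Omega(M)$, $\Omega$, initial factors $x_0$
> $a\leftarrow d/s$, $\ \bar x\leftarrow x_0$, $\ w\leftarrow0$
> **repeat**
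> &emsp;Sample $i$ uniformly and set $\gamma\leftarrow\gamma_i(\bar x+w)$
> &emsp;$\bar x_i\leftarrow\bar x_i-\gamma/(1-a)$
> &emsp;$w_i\leftarrow w_i+a\gamma/(1-a)$
> &emsp;$w\leftarrow e^{-(1-a)/N}w$
> **Output:** $x=\bar x+w$

This is the scheme with kernel

$$c(u,v)=\frac{1-\alpha e^{-(1-\alpha)(u-v)}}{1-\alpha}.\tag{5}$$

It has the two-sequence form of Nesterov's method [5]. Its coefficients are suggested by the memory term of message passing with partial updates [14], [15].

**Remark 1.** *An epoch has expected cost $O(sr)$, although momentum acts at every step.* Following [6], store $w$ as a scalar $\phi$ times a vector. The residual is then $R_0+\phi R_1+\phi^2R_2$ for three arrays supported on $\Omega$. A step reads and changes one row or column of each array, and the decay of $w$ changes only $\phi$.

To describe the spectrum, put $b=\alpha/(1-\kappa)$ and

$$T(\xi)=\frac{1-2\kappa}{1-\xi}+\frac{2\kappa}{2-\xi},\qquad k(\xi)=\frac{1-bT(\xi)}{1-\rho_sbT(\xi)},\qquad z(\xi)=\xi k(\xi).$$

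Let $\xi_1\in(0,1)$ solve $bT(\xi_1)=1$. Define

$$\delta=\max_{0\le\xi\le\xi_1}z(\xi)>0,\tag{6}$$

and let $\xi_*$ be the smallest maximizer.

**Theorem 1.** *In the random model, the empirical spectral distribution of $H$ converges in probability to a law $\nu$ on $\{0\}\cup[\delta,8]$. It has mean one, contains $\delta$ in its support, and is determined by*

$$\int\frac{h}{h-z(\xi)}\,d\nu(h)=T(\xi),\qquad \xi\le\xi_*.\tag{7}$$

*With probability tending to one, $H$ has rank $d$ and $\|H\|\le9$. Moreover, $N\lambda_{\min}(Q)\to\delta$ in probability. In the homogeneous model, every continuous $f$ satisfies*

$$\max_i\Big|f(H)_{ii}-\int f\,d\nu\Big|\to0\quad\text{in probability}.\tag{8}$$

When $\rho_s>0$, the parameters are functions of the sampling ratio, relative rank and aspect ratio, as predicted in [1, Remark 2]. In the low-rank model, (7) gives the Marchenko–Pastur law

$$d\nu=\frac{\sqrt{((1+\sqrt\alpha)^2-h)(h-\delta)}}{2\pi\alpha h}\,dh,\qquad \delta=(1-\sqrt\alpha)^2.\tag{9}$$

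For a kernel $c$, define the responses $\pi_u(h)$ and $\pi_{u,v}(h)$ by

$$\pi_u=1-h\int_0^uc(u,v)\pi_v\,dv,\qquad \pi_{u,v}=c(u,v)-h\int_v^uc(u,v')\pi_{v',v}\,dv'.$$

Define $E_1$ and $E_2$ by

$$E_a(u)=\int h^a\pi_u^2\,d\nu+\int_0^u\Big(\int h^a\pi_{u,v}^2\,d\nu\Big)E_2(v)\,dv,\qquad a=1,2.\tag{10}$$

The first term comes from the mean error, and the second from the random choice of coordinates.

**Theorem 2.** *In the homogeneous model, start a scheme at $x_0=x_*+\varepsilon G$, where $G$ is standard Gaussian. For every fixed $u\ge0$,*

$$\lim_{\varepsilon\to0}\frac{\ell(x_{\lfloor uN\rfloor})}{\ell(x_0)}\longrightarrow E_1(u)\quad\text{in probability as }n\to\infty.$$

*The same holds for the algorithms of [1], [2] with refactorization.*

We define the *exponent* of a scheme by

$$\theta(c)=\sup\Big\{\theta\in\mathbb R:\int_0^\infty e^{\theta u}E_1(u)\,du<\infty\Big\}.$$

A negative exponent means that $E_1$ grows exponentially along a sequence of times.

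**Theorem 3.** *In the low-rank model, every scheme satisfies*

$$E_1(u)\ge\delta(1-\alpha)\,e^{-(1-\alpha)u}\qquad\text{for all }u\ge0.$$

*Algorithm 1 satisfies $E_1(u)\asymp e^{-(1-\alpha)u}$ as $u\to\infty$. Hence the optimal exponent is exactly $1-\alpha$.*

For comparison, the worst-case exponent of [5], [6] on the linearized problem is $\sqrt\delta=1-\sqrt\alpha$.

**Theorem 4.** *Assume the homogeneous model.*

*(a) Plain RCD has $E_1(u)=e^{-(\theta_0+o(1))u}$, where*

$$\theta_0=2\max\{z(\xi):0\le\xi\le\xi_*,\ z(\xi)T(\xi)\le1\}.$$

*This equals the mean-error prediction $2\delta$ if and only if $\delta T(\xi_*)\le1$. In the low-rank model,*

$$\theta_0=\begin{cases}2(1-\sqrt\alpha)^2,&1/\alpha\le(7+3\sqrt5)/2,\\[2pt] \tfrac12\big(1+\alpha+\sqrt{1-6\alpha+\alpha^2}\big),&\text{otherwise.}\end{cases}$$

*(b) Let $\beta^*=(1-\sqrt{1-e^{-\delta t}})^2$ be the limiting tuning of [1]. For every integer $t\ge1$, scheme (4) with $\beta=\beta^*$ has exponent strictly below the mean-error prediction $t^{-1}\log(1/\beta^*)$.*

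*(c) In the low-rank model, as $\alpha\to1$, the supremum of the exponent of (4) over integers $t\ge1$ and $\beta\in[0,1)$ is of order $(1-\alpha)^{9/7}$. With $\beta=\beta^*$, the exponent is negative whenever $t\le c_0(1-\alpha)^{-4/7}$, for an absolute constant $c_0>0$.*

Theorem 2 takes the dimension to infinity at a fixed time. The next result covers all times at a fixed large dimension.

**Theorem 5.** *Consider plain RCD in the homogeneous model with $0<\theta<\theta_0$, or Algorithm 1 in the low-rank model with $0<\theta<1-\alpha$. With probability tending to one, the instance has the following property. For every $\epsilon>0$ there are a neighborhood of $x_*$ and a constant $K$ such that, from any start in that neighborhood, with probability at least $1-\epsilon$,*

$$\|A_kB_k^\top-M\|_F^2\le Ke^{-\theta k}\quad\text{after every epoch }k.$$

*The neighborhood and $K$ may depend on the instance.*

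## IV. Error Analysis

### A. Proof of Theorem 1

We let $H_0$ act on low-degree polynomials of the sampling variables. The resulting split into degree-raising and degree-lowering parts is a device familiar from operator Khintchine inequalities [16]. In Steps 1–4, $\rho_s,b,\kappa$ take their finite values $p$, $N/(pmn)$ and $r/(m+n)$.

Let $C=J^\top J$. Let $\varphi_e$ be the row of $J$ belonging to a matrix entry $e$, and let $\omega_e$ indicate that $e\in\Omega$. Then $H_0=p^{-1}\sum_e\omega_e\varphi_e\varphi_e^\top$. Direct computation gives

$$(C-I)^2(G_A,G_B)=(UU^\top G_A,\,VV^\top G_B).\tag{11}$$

The matrix $C$ has unit diagonal. Its eigenvalues are $0,1,2$, with multiplicities $r^2,N-2r^2,r^2$. Thus $T(\xi)=N^{-1}\operatorname{tr}C(C-\xi)^{-1}$.

Put $\eta=\sqrt{(\log n)/r}$ and note that $p\asymp r/n$. By concentration on the sphere and polarization, the following hold with probability tending to one. All entries of $U,V$ are $O(\eta\sqrt p)$. All entries of $UU^\top-(r/m)I$ and $VV^\top-(r/n)I$ are $O(p\eta)$. Fix such $U,V$.

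We have $JJ^\top X=UU^\top X+XVV^\top$, and its eigenprojection at $2$ is $X\mapsto UU^\top XVV^\top$. Hence, for $f$ bounded on $\{0,1,2\}$,

$$\varphi_e^\top f(C)\varphi_{e'}=\mathbf 1_{e=e'}\,pb\,\frac{\operatorname{tr}Cf(C)}N+O(p\eta),\qquad \|f(C)\varphi_e\|_\infty\lesssim\eta\sqrt p.\tag{12}$$

*1) Polynomial representation.* Let $L=\lceil\log^2n\rceil$ and $\tau=\sqrt{(1-p)/p}$. Expand a vector-valued function of $\omega$ of degree at most $L$ in the orthonormal basis:

$$F=\sum_{|S|\le L}F_S\prod_{e\in S}\frac{\omega_e-p}{\sqrt{p(1-p)}}.$$

For $e\notin S$, set $(\mathcal AF)_{e,S}=\varphi_e^\top F_S$ and $(\mathcal BF)_{e,S}=\varphi_e^\top F_{S\cup\{e\}}$. Conditioning on $\omega_e=1$ shows that $\mathbb E\langle F,H_0F\rangle=\|(\mathcal A+\tau\mathcal B)F\|^2$. The compression $\mathcal H$ of multiplication by $H_0$ to this space therefore satisfies

$$\mathcal H=(\mathcal A+\tau\mathcal B)^*(\mathcal A+\tau\mathcal B),\qquad \mathcal A^*\mathcal A+\mathcal B^*\mathcal B=C.$$

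On pairs with $|S|<L$, the operator $\mathcal Bf(C)\mathcal B^*$ is block diagonal. Its blocks are $[\varphi_e^\top f(C)\varphi_{e'}]_{e,e'\in S'}$ with $|S'|\le L$. By (12), on these pairs,

$$\mathcal Bf(C)\mathcal B^*=pb\,\frac{\operatorname{tr}Cf(C)}N\,I+O(Lp\eta).\tag{13}$$

Since $L\eta\to0$ and the limit of $b$ is below $2$, we get $\|\tau\mathcal B\|^2\le2$. Also $\|\mathcal A\|^2\le2$, so $\|\mathcal H\|\le8$.

*2) No outliers.* Fix $\xi\in(0,\xi_1)$ and a positive $k'$ below the limit of $k(\xi)$. Let $F$ take values in the range of $C$, where $C-\xi$ is positive. Young's inequality and (13) give

$$\langle F,\mathcal HF\rangle\ge k'\Big[\langle F,CF\rangle-\Big(1+\frac{\tau^2}{1-k'}\Big)\|\mathcal BF\|^2\Big],$$

$$\|\mathcal BF\|^2\le p\,(bT(\xi)+o(1))\,\langle F,(C-\xi)F\rangle.$$

The inequality $k'<k(\xi)$ is equivalent to $(1+\tau^2/(1-k'))\,pbT(\xi)<1$. Hence $\mathcal H\succeq k'\xi$ on these functions for large $n$.

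Write $[k'\xi,8]=[a_0-a_1,a_0+a_1]$. For a constant vector $v$ we have $(H_0-a_0)^Lv=(\mathcal H-a_0)^Lv$. Taking the trace over the range of $C$ yields

$$\mathbb E\operatorname{tr}(H_0-a_0)^{2L}\le Na_1^{2L}.$$

Since $L/\log N\to\infty$, Markov's inequality places these $d$ eigenvalues in $[k'\xi-o(1),8+o(1)]$ with probability tending to one. We may take $k'\xi$ arbitrarily close to $\delta$. The other $r^2$ eigenvalues vanish. In the same way, $\mathbb E\|H_0\|^{2L}\le N8^{2L}$.

*3) Expected powers.* Take complex $\xi$ on a large fixed circle and put $g=pbT(\xi)$, so that $1-k=\tau^2g/(1-g)$. The operator

$$\mathcal S=-\frac{\tau}{1-g}(C-\xi)^{-1}\mathcal B^*\mathcal A$$

raises the degree by one and has norm at most $1/2$. For a constant unit vector $v$, let $F=(I-\mathcal S)^{-1}(kC-z)^{-1}v$. Its degree-$L$ part is $O(2^{-L})$, and $\mathcal B$ kills constants. Thus (13) gives

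$$\tau\mathcal BF=-(1-k)\mathcal AF+O(L\eta).$$

Using this relation twice,

$$\mathcal HF=k(C-\mathcal B^*\mathcal B+\tau\mathcal B^*\mathcal A)F+O(L\eta)=kCF+\frac{k\tau}{1-g}\mathcal B^*\mathcal AF+O(L\eta).$$

By the definition of $F$, the right side is $zF+v+O(L\eta)$. So the constant term of $(\mathcal H-z)^{-1}v$ is $(kC-z)^{-1}v+O(L\eta)$.

As $\xi$ traverses the circle, $z(\xi)$ winds once around $[0,8]$. For each fixed $j$, Cauchy's formula gives

$$\|\mathbb EH_0^j-f_j(C)\|\lesssim L\eta,\tag{14}$$

where the values of $f_j$ on $\{0,1,2\}$ converge as $n\to\infty$.

*4) Concentration.* We use the following consequence of [17, Theorem 2]. If $Z$ is a function of independent variables and $Z_e$ is its value after resampling variable $e$, then

$$\|Z-\mathbb EZ\|_{L^q}\le4\sqrt q\,\Big\|\Big(\sum_e\mathbb E[(Z-Z_e)^2\mid\omega]\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2.$$

We claim that, uniformly over $i$ and deterministic $\|v\|\le2$, and for every $q=O(\log n)$,

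$$\|e_i^\top(H_0^j-f_j(C))v\|_{L^q}\le\eta(\log n)^{O(1)}.\tag{15}$$

The case $j=0$ is immediate. Assume (15) for powers below $j$, and let $\psi_e=\varphi_e/\sqrt p$. By (12), the variable $Y=\max_{a<j}\max_e|e_i^\top H_0^a\psi_e|$ obeys the same bound. Indeed, a maximum of polynomially many variables costs a constant factor when $q\asymp\log n$.

Flipping $\omega_e$ changes $H_0$ by $\pm\psi_e\psi_e^\top$. It therefore changes $Z=e_i^\top H_0^jv$ by at most a constant times

$$(1+\|H_0\|)^j\,Y\sum_{a<j}|\psi_e^\top H_0^av|.$$

Resampling flips $\omega_e$ with probability at most $\omega_e+p$, and $\sum_e(\omega_e+p)\psi_e\psi_e^\top=H_0+C$. The sum in the moment inequality is thus $\lesssim Y^2(1+\|H_0\|)^{4j}$. Hölder's inequality, Step 2 and (14) complete the induction.

*5) Conclusion.* By (15), $\max_i|(H_0^j-f_j(C))_{ii}|\to0$ in probability. For $j=1$ this gives $\|H-H_0\|\to0$. All spectral moments converge, which defines $\nu$. In the homogeneous model, (11) shows that the diagonal of any function of $C$ is asymptotically constant. Polynomial approximation then gives (8).

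For large negative $\xi$, (7) follows from Step 3 and the identity $1+zN^{-1}\operatorname{tr}(kC-z)^{-1}=T(\xi)$. It extends to $\xi<\xi_*$ by analyticity, and to $\xi_*$ by monotone convergence. If $\delta$ were outside the support of $\nu$, (7) would extend analytically through $\xi_*$. This is impossible because $z'(\xi_*)=0<T'(\xi_*)$. Hence $\delta$ is in the support, and Step 2 gives $N\lambda_{\min}(Q)\to\delta$. ∎

### B. Proof of Theorem 2

We follow the Volterra approach of [9], [10], with (8) replacing orthogonal invariance. Condition on instances for which the conclusions of Theorem 1 hold. By Section II-A, the limit $\varepsilon\to0$ replaces the iteration by

$$y_l=y_0-\sum_{j<l}c_{lj}\,g_{j,i_j}e_{i_j},\qquad g_j=Hy_j.$$

Normalize $\mathbb E\|y_0\|^2=1$. The entries of $y_0$ are independent Gaussians. Each has variance $O(1/n)$, since the $m+n$ entries belonging to one singular value have comparable variances.

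The vectors $\zeta_j=g_{j,i_j}e_{i_j}-g_j/N$ are martingale differences, and

$$y_l=\pi_l^N(H)y_0-\sum_{j<l}\pi^N_{lj}(H)\zeta_j.\tag{16}$$

Here $\pi^N$ solves the Riemann-sum versions of the equations for $\pi$. For $l\le uN$, Gronwall's inequality shows that these functions are bounded and equicontinuous on $[0,9]$, and that they converge uniformly to $\pi$. So (8) holds uniformly over their products. Orthogonality of the $\zeta_j$ and Gronwall's inequality also give $\mathbb E\|g_l\|^2=O(1)$.

Consider any $v=Fy_0+\sum_{j<l}F_j\zeta_j$ with deterministic matrices of bounded norm. The conditional variance of $(F_j\zeta_j)_a$ is at most $N^{-1}\sum_i(F_j)_{ai}^2g_{j,i}^2$. Its conditional fourth moment is at most $16N^{-1}\sum_i(F_j)_{ai}^4g_{j,i}^4$. Apply Rosenthal's martingale inequality and Cauchy–Schwarz to each coordinate, and sum. This gives

$$\mathbb E\|v\|_4^4\lesssim\frac1n+\frac1N\sum_{j<l}\mathbb E\|g_j\|_4^4.$$

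Taking $v=g_l$ and applying Gronwall's inequality, we conclude that $\mathbb E\|v\|_4^4=O(1/n)$ for every such $v$.

Now expand $y_l^\top H^ay_l$ using (16).

- The term quadratic in $y_0$ has mean $\int h^a(\pi_l^N)^2d\nu+o(1)$ and variance $O(1/n)$.
- The cross terms form a martingale $\sum_j\zeta_j^\top v_j$, with $v_j$ of the form above. Its variance is at most $N^{-1}\sum_j\mathbb E\|g_j\|_4^2\|v_j\|_4^2=O(1/n)$.
- By (8), the terms quadratic in a single $\zeta_j$ sum to $\sum_jg_{j,i_j}^2\int h^a(\pi_{lj}^N)^2d\nu+o(1)$ in $L^1$. Replacing $g_{j,i_j}^2$ by $\|g_j\|^2/N$ adds a martingale of variance $O(1/n)$.

Since $\|g_l\|^2=y_l^\top H^2y_l$, the quantities $y_l^\top H^ay_l$ satisfy the discretization of (10) with uniform $L^1$ error $o(1)$. Gronwall's inequality gives convergence for $a=2$, and then for $a=1$. Finally, $E_1(0)=1$. ∎

Note that $\delta E_1\le E_2\le8E_1$, so either curve determines the exponent.

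We also record a renewal fact. Suppose $c$ depends only on $u-v$. Then (10) reads $E_2=F+K*E_2$, with $F(u)=\int h^2\pi_u^2d\nu$ and $K(u)=\int h^2\pi_{u,0}^2d\nu$. Put $\widehat K(\theta)=\int_0^\infty e^{\theta u}K(u)\,du$.

- If $\widehat K(\theta)<1$ and $e^{\theta u}F$ is bounded, then $e^{\theta u}E_2$ is bounded.
- If $\widehat K(\theta)=1$ and both $e^{\theta u}F$ and $e^{\theta u}K$ decay exponentially, then $e^{\theta u}E_2$ has a finite positive limit. This is the key renewal theorem [18, Ch. XI].

### C. Proof of Theorem 3

*1) Algorithm 1.* For the kernel (5), the Laplace transforms of $\pi_u$ and $\pi_{u,0}$ are

$$\frac{\lambda+1-\alpha}{\Delta(\lambda)}\quad\text{and}\quad\frac{\lambda+1}{\Delta(\lambda)},\qquad \Delta(\lambda)=\lambda^2+(h+1-\alpha)\lambda+h.$$

Put $\theta=1-\alpha$, $\sigma=(1+\alpha)/2$ and $h_0=\theta^2/(4\sigma)$. Then

$$\Delta(\lambda-\theta/2)=\lambda^2+h\lambda+\sigma(h-h_0).$$

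Since $h_0<\delta$, both responses decay faster than $e^{-\theta u/2}$, uniformly on a neighborhood of the support of $\nu$.

A function with transform $(\lambda+b_0)/(\lambda^2+a_1\lambda+a_0)$, where $a_0,a_1>0$, has squared $L^2$ norm $(1+b_0^2/a_0)/(2a_1)$. Therefore

$$\widehat K(\theta)=\frac12+\frac\sigma2\int\frac h{h-h_0}\,d\nu.$$

At $\xi=1-\sigma<1-\sqrt\alpha=\xi_*$ we have $z(\xi)=h_0$ and $T(\xi)=1/\sigma$. By (7), $\widehat K(\theta)=1$. The renewal fact gives $E_1(u)\asymp e^{-\theta u}$.

*2) Reduction of an arbitrary scheme.* We turn (10) into a scalar estimation problem. The idea is related to the reduction of first-order methods to message passing in [12].

Let $X$ be a standard Gaussian and $W$ an independent Brownian motion. In the Hilbert space $L^2(\nu\otimes\mathbb P)$, define

$$y_u=\pi_uX-\int_0^u\pi_{u,v}\sqrt{E_2(v)}\,dW_v,\qquad g_u=hy_u.$$

Then $\langle y_u,hy_u\rangle=E_1(u)$ and $\|g_u\|^2=E_2(u)$. The equations for $\pi$ give

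$$y_u=X-\int_0^uc(u,v)\big(g_v\,dv+\|g_v\|\,dW_v\big).\tag{17}$$

Let $S$ be the shift that sends each orthonormal polynomial of $\nu$ to the next, and put $R=\sqrt\alpha\,S^*$. The three-term recurrence of the law (9) says that multiplication by $h$ is $(I+R^*)(I+R)$. Since $RR^*=\alpha I$, we have $Rh=(R+\alpha)(R+1)$.

Let $\mathcal C$ be the Volterra operator with kernel $c$. The operator $R$ kills functions constant in $h$, so (17) gives

$$Ry=-\mathcal C(R+\alpha)(R+1)y.$$

Solve $\mathcal K=-\mathcal C(\mathcal K+\alpha)(\mathcal K+1)$ as a power series in $\mathcal C$ without constant term. Its coefficients grow at most geometrically, while the kernels of $\mathcal C^j$ decay factorially on bounded intervals. So $\mathcal K$ is a Volterra operator with locally bounded kernel, and it commutes with $R$. Subtraction gives

$$(R-\mathcal K)y=-\mathcal C(R+\mathcal K+1+\alpha)(R-\mathcal K)y.$$

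By Gronwall's inequality, $Ry=\mathcal Ky$. Setting $w=R^*y$, we obtain

$$g=(I+\mathcal K)(y+w),\qquad \langle w_u,w_v\rangle=\alpha\langle y_u,y_v\rangle.\tag{18}$$

Each $w_u$ lies in the range of $S$. It is therefore orthogonal to $X$ and to the increments of $W$.

Regard $X$ and $w$ as random variables under $\nu\otimes\mathbb P$. Take an independent rate-one Poisson process $\Pi$, and define

$$Y_u=X-\int_{[0,u)}c(u,v)G_v\,d\Pi_v,\qquad G=(I+\mathcal K)(Y+w).$$

Second moments are locally bounded, because Poisson counts have all exponential moments. This is the linear system (17)–(18), with the noise $\|g_v\|\,dW_v$ replaced by $G_v(d\Pi_v-dv)$.

Both noises have orthogonal increments and are orthogonal to $X$ and $w$. Their intensities are $\|g_v\|^2$ and $\mathbb EG_v^2$. Solving the linear system shows that these intensities obey the same linear Volterra equation, so they are equal. Consequently $\mathbb EY_uY_v=\langle y_u,y_v\rangle$.

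*3) The lower bound.* Let $\mu(u)$ be the infimum of $\|\sum_ja_jy_{u_j}\|^2$ over finite combinations with $\sum_ja_j=1$ and $u_j\le u$. We may compute it with $Y$ in place of $y$.

Condition on $\Pi$. If it has no point before $u$, every such combination equals $X$.

Otherwise, let $v$ be its last point before $u$. Write $Y+w=(Y-X)+(X+w)$. By induction over the points, $Y_{u'}-X$ lies in the closed span of $\{X+w_{v'}:v'\le v\}$ for every $u'\le u$. By (18), the conditional second moment of the combination is then at least

$$\min_{a\in\mathbb R}\big[(1+a)^2+\alpha a^2\mu(v)\big]=f(\mu(v)),\qquad f(x)=\frac{\alpha x}{1+\alpha x}.$$

Averaging over $\Pi$ yields

$$\mu(u)\ge\psi(u):=e^{-u}+\int_0^ue^{-(u-v)}f(\mu(v))\,dv.$$

Since $f$ is increasing, almost everywhere

$$\psi'\ge-\psi+f(\psi)\ge-(1-\alpha)\psi-\alpha^2\psi^2.$$

Thus $(1/\psi)'\le(1-\alpha)/\psi+\alpha^2$. With $\psi(0)=1$, this gives $\psi(u)\ge(1-\alpha)e^{-(1-\alpha)u}$. Finally, $E_1(u)\ge\delta\|y_u\|^2\ge\delta\psi(u)$. ∎

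### D. Proof of Theorem 4

*1) Plain RCD.* Here $F(u)=K(u)=\int h^2e^{-2hu}d\nu$. For $x<\delta$,

$$\widehat K(2x)=\frac12+\frac x2\int\frac h{h-x}\,d\nu.$$

By (7), this equals $(1+z(\xi)T(\xi))/2$ at $x=z(\xi)$. Equation (7) also shows that $z$ increases on $[0,\xi_*]$.

If $\delta T(\xi_*)>1$, then $\widehat K(\theta_0)=1$ with $\theta_0<2\delta$, and the renewal fact applies. Otherwise $\widehat K(\theta)<1$ for all $\theta<2\delta$, while $E_2\ge F=e^{-(2\delta+o(1))u}$.

In the low-rank model, $zT=(T-1)(1-\alpha T)$ and $T(\xi_*)=\alpha^{-1/2}$. The criterion becomes $(1-\sqrt\alpha)^2\le\sqrt\alpha$. When it fails, $\theta_0=2/T$ is the larger root of $\theta^2-(1+\alpha)\theta+2\alpha=0$. This proves (a).

*2) Responses for epoch-level momentum.* Put $a=e^{-ht}+\beta$, and define

$$\Gamma_{-1}=0,\qquad\Gamma_0=1,\qquad\Gamma_{k+1}=a\Gamma_k-\beta\Gamma_{k-1}.$$

For $u,v\in[0,t)$ and $k>j$, the responses of (4) are

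$$\pi_{kt+u}=e^{-hu}(\Gamma_k-\beta\Gamma_{k-1}),\qquad \pi_{kt+u,\,jt+v}=e^{-h(t-v+u)}\Gamma_{k-j-1}.$$

Within one period the response is $e^{-h(u-v)}$. When $\beta x<1$ and $a\sqrt x<1+\beta x$,

$$\Phi_x(h):=\sum_{k\ge0}x^k\Gamma_k^2=\frac{1+\beta x}{(1-\beta x)\big((1+\beta x)^2-a^2x\big)}.\tag{19}$$

Let $I_-$ and $I_+$ be the integrals of $\sum_kx^kE_2(kt+u)$ over $u\in[0,1)$ and $u\in[t-1,t)$. Both are positive. By (10),

$$I_-\ge\Lambda_1(x)I_+,\qquad I_+\ge\Lambda_t(x)I_-,\qquad \Lambda_j(x):=x\int h^2e^{-4hj}\Phi_x(h)\,d\nu.$$

If $\Lambda_1(x)\Lambda_t(x)>1$, both integrals must be infinite. By monotone convergence, the same holds for a slightly smaller $x$. Hence

$$\Lambda_1(x)\Lambda_t(x)>1\quad\Longrightarrow\quad\theta(c)<t^{-1}\log x.\tag{20}$$

For $\beta=\beta^*$ and $h\ge\delta$, both roots of $\lambda^2-a\lambda+\beta$ have modulus $\sqrt\beta$. Thus $\Phi_{1/\beta}(h)=\infty$, and (20) proves (b).

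*3) Upper bound in (c).* From now on $\delta\asymp(1-\alpha)^2$ is small and all implied constants are absolute. The density (9) is $\lesssim h^{-1/2}$ everywhere and $\gtrsim h^{-1/2}$ on $[2\delta,2]$. By (19), $\Phi_1\ge1/(2(1-\beta))$. For $\delta t\le1/2$, integrating over $[1,2]$ and $[1/t,2/t]$ gives

$$\Lambda_1(1)\Lambda_t(1)\gtrsim\frac{t^{-5/2}}{(1-\beta)^2}.$$

By (20), a nonnegative exponent requires

$$1-\beta\gtrsim t^{-5/4}.\tag{21}$$

Since $1-\beta^*\le2\sqrt{\delta t}$, the tuning $\beta^*$ violates (21) when $t$ is below a small multiple of $\delta^{-2/7}$. This is the divergence claim.

Let $\rho$ be the largest modulus of a root of $\lambda^2-a\lambda+\beta$ at $h=\delta$. For $h>0$, the number $1$ is not a root, so $\Gamma_k-\beta\Gamma_{k-1}$ contains the dominant mode. The first term of (10) and continuity in $h$ give $\theta(c)\le-2t^{-1}\log\rho$.

The roots satisfy $\lambda_1\lambda_2=\beta$ and $(1-\lambda_1)(1-\lambda_2)=q$, where $q:=1-e^{-\delta t}$. Hence

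$$1-\rho\le\min\{\sqrt q,\ 2q/(1-\beta)\}.$$

If $\delta t\le1/2$ and $\theta(c)\ge0$, then (21) yields

$$\theta(c)\lesssim\min\{\sqrt{\delta/t},\ \delta t^{5/4}\}\le\delta^{9/14}.$$

If $\delta t>1/2$, then $\rho\ge1-\sqrt q\ge e^{-\delta t}/2$, so $\theta(c)\le5\delta$.

*4) Lower bound in (c).* Take $t=\lceil K_0\delta^{-2/7}\rceil$, $\beta=\beta^*$ and $x=\beta^{-1/2}$, where $K_0$ is a constant chosen below. We have $\sqrt\beta=1-\sqrt q$ and $a=2\sqrt\beta-(e^{-\delta t}-e^{-ht})$. Since $a^2x\le2a$, the last factor in the denominator of (19) is at least $1-e^{-ht}$. Therefore

$$\Phi_x(h)\le2q^{-1/2}\big(1+(ht)^{-1}\big).$$

Let $D(u)$ be a partial sum of $\sum_kx^kE_2(kt+u)$, for $u\in[0,t)$. By (10) and the density bound,

$$D(u)\le F_0+\int_0^uK(u-v)D(v)\,dv+O(q^{-1/2})\int_0^t\frac{D(v)\,dv}{(1+t-v+u)^{5/2}}.\tag{22}$$

Here $F_0$ is finite and independent of the truncation. The kernel $K$ is that of plain RCD, so $\int_0^\infty K=1/2$ and $K(u)\lesssim(1+u)^{-5/2}$.

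Test the two integral operators on $\phi(u)=(A_0+u)^{-5/4}$. Split the first integral at $u-v=(A_0+u)/10$. It is at most

$$\big[\tfrac12(10/9)^{5/4}+O(A_0^{-3/2})\big]\phi(u)\le\tfrac23\phi(u)$$

for a large absolute constant $A_0$. Split the second integral at $v=t/2$. The last term of (22) is then

$$\lesssim q^{-1/2}\big[t^{-5/2}+t^{-5/4}(1+u)^{-3/2}\big]\lesssim q^{-1/2}t^{-5/4}\phi(u)\lesssim K_0^{-7/4}\phi(u).$$

Choose $K_0$ so that this is at most $\phi(u)/6$. Then (22) bounds $\sup D/\phi$ independently of the truncation. Hence $\theta(c)\ge t^{-1}\log x\ge\sqrt q/t\gtrsim\delta^{9/14}$. Since $\delta^{9/14}\asymp(1-\alpha)^{9/7}$, this proves (c). ∎

### E. Proof of Theorem 5

Choose $\theta'$ strictly between $\theta$ and the exponent of the method, so that $\widehat K(\theta')<1$. Both methods are time-invariant, so we can define

$$f_n(h)=N^{-1}\sum_{l\ge1}e^{\theta'l/N}h^2\pi^N_{l0}(h)^2.$$

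On an eigenvalue $h$, the mean of the linearized iteration is a one- or two-dimensional recursion. Its matrix is $I+\mathsf A(h)/N+o(1/N)$, where $\mathsf A(h)$ has characteristic polynomial $\lambda+h$ or $\Delta(\lambda)$. For small $\epsilon'>0$, the roots have real part below $-\theta'/2$ for all $h\in[\delta-\epsilon',9]$. On this interval, $f_n$ converges uniformly to $\int_0^\infty e^{\theta'u}h^2\pi_{u,0}^2\,du$. Also $f_n(0)=0$. Theorem 1 now gives $\max_if_n(H)_{ii}<1$ with probability tending to one. Fix such an instance.

For any deterministic initial state, the martingale expansion (16) gives

$$\sum_{l\le l_0}e^{\theta'l/N}\mathbb E\|g_l\|^2\le\sum_{l\ge0}e^{\theta'l/N}\|\mathbb Eg_l\|^2+\max_if_n(H)_{ii}\sum_{l\le l_0}e^{\theta'l/N}\mathbb E\|g_l\|^2.$$

So the series on the left converges as $l_0\to\infty$. In Algorithm 1, the vector $w_l$ is a convolution of the steps with a multiple of $e^{-(1-d/s)l/N}$. By Young's inequality, its weighted series converges too.

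Let $\zeta$ consist of the projection of $AB^\top-M$ onto the range of $J$, together with $w$ when present. Since $H$ has rank $d$, the first component is determined to first order by $g=Hy$. Thus, for the linearized iteration,

$$\mathcal V(\zeta_0)=\sum_{l\ge0}e^{\theta'l/N}\mathbb E\|\zeta_l\|^2$$

is a finite positive definite quadratic form. One linearized epoch contracts it in expectation by $e^{-\theta'}$.

Near $x_*$, write $(A,B)=(\tilde AZ,\tilde BZ^{-\top})$, where $(\tilde A,\tilde B)$ are the refactorized factors. Then $(\zeta,Z)$ are smooth local coordinates. There are finitely many possible epochs, and each preserves the set $\{\zeta=0\}$. So one epoch differ from its linearization in $\zeta$ by

$$O\big(\|\zeta\|(\|\zeta\|+\|Z-I\|)\big).$$

It increases $\|Z-I\|$ by at most $O(\|\zeta\|)$, and refactorization resets $Z$ to $I$.

It follows that $e^{\theta k}\mathcal V(\zeta_{kN})$, stopped on leaving a small neighborhood, is a nonnegative supermartingale. With probability at least $1-\epsilon$, it never exceeds $\mathcal V(\zeta_0)/\epsilon$. On this event, the total drift of $Z$ is $O(\|\zeta_0\|/\sqrt\epsilon)$. A sufficiently close start therefore never leaves the neighborhood, and the bound holds for all $k$. ∎

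## V. Numerical Results

The table evaluates the low-rank exponents of Theorems 3 and 4. These values come from the formulas, not from simulations. For a method with exponent $\theta$ in the last two columns, reducing the limiting loss by a factor $\epsilon$ takes $(1+o(1))\log(1/\epsilon)/\theta$ epochs as $\epsilon\to0$.

| $s/d$ | Mean-error prediction $2\delta$ | Plain RCD $\theta_0$ | Algorithm 1 |
|---|---|---|---|
| 1.1 | 0.0043 | 0.0043 | 0.0909 |
| 2 | 0.1716 | 0.1716 | 0.5000 |
| 4 | 0.5000 | 0.5000 | 0.7500 |
| 10 | 0.9351 | 0.8702 | 0.9000 |
| 100 | 1.6200 | 0.9898 | 0.9900 |

With ten percent more observations than degrees of freedom, optimal momentum reduces the number of epochs by a factor of about 21. With heavy oversampling, no scheme improves much on plain RCD. For the square setting of [1], with relative rank $0.15$ and $\rho_s=0.29$, formula (6) gives $\delta\approx6.9\times10^{-4}$.

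## VI. Conclusion

In the low-rank random model, the exponents of plain RCD, best-tuned epoch-level momentum and Algorithm 1 have orders $(1-\alpha)^2$, $(1-\alpha)^{9/7}$ and $1-\alpha$ as $\alpha\to1$. The last is exactly optimal among fixed-coefficient schemes with uniform coordinate sampling. Attaining it requires only the dimensions, the rank and the number of observations.

The analysis has limits. It does not quantify the basin of attraction, and its lower bounds take the dimension to infinity before the time. At positive relative rank, the spectrum is determined for all shapes, but the loss curve is determined only for asymptotically square matrices. The optimal scheme at positive relative rank remains open.
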